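# Short messages delay the linear speedup of gossip-based stochastic bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $N$ peers that gossip statistics about all $K$ arms of a stochastic bandit can learn $N$ times faster than one player after logarithmically many rounds. We show that short messages cannot achieve this. In our model each peer reads two anonymous random messages per round, and the goal is to identify the best arm after $T$ rounds. Messages have $B=K^{o(1)}$ bits, and $N$ is at least a fixed power of $2^BT$. Then every protocol, whatever its encoding and memory, has speedup at most $NT^4/K^{1-o(1)}$. For peers that keep no private memory between rounds the bound improves to $N\min\{1,T^3/K\}\,K^{o(1)}$. Once $T$ exceeds a polylogarithmic threshold, an algorithm that sends two arm indices per message attains $N\min\{1,T^3/K\}$ up to logarithmic factors. In this model the delay before linear speedup is therefore $K^{1/3\pm o(1)}$ rounds without memory and at least $K^{1/4-o(1)}$ rounds with it, provided that $\log N=K^{o(1)}$.

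## 1. Introduction

Szörényi et al. (2013) gave a gossip version of $\epsilon$-greedy whose error probability shows a linear speedup after $O(\log N)$ rounds. Its messages contain $6K$ numbers. Since this is too expensive for large $K$, they also proposed a *slim* variant that reports on one arm per message. It did almost as well in experiments with ten arms, but they had no proof for it. We ask whether any protocol with short messages can keep their guarantee.

### 1.1. Multi-armed bandits

There are $K\ge3$ arms with rewards in $[0,1]$, independent across pulls. An instance has *gap* $\Delta$ if one mean exceeds all the others by at least $\Delta$. A single player needs $\Theta(K/\Delta^2)$ pulls in the worst case to find this arm with constant confidence (Even-Dar et al., 2002; Mannor & Tsitsiklis, 2004).

For lower bounds we use the instances $\mathcal I_i(\Delta)$, in which arm $i$ is Bernoulli$(1/2+\Delta)$ and all others are Bernoulli$(1/2)$. Let $\Delta\le1/4$. Pinsker's inequality, applied as in Auer et al. (2002), bounds the success probability of any learner with $NT$ pulls, averaged over $i$, by

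$$1/K+\sqrt{2NT\Delta^2/K}.\tag{1}$$

### 1.2. P2P networks

In each round $s=1,\dots,T$, every peer does three things in order.

1. If $s>1$, it reads the round-$(s-1)$ messages of two peers drawn independently and uniformly from all $N$. It does not learn their addresses.
2. It pulls an arm and observes the reward.
3. It posts a message from an alphabet $\Sigma$ of size $M=2^B\ge K$.

Local computation is unrestricted. A peer may use its own index, the round number, all parameters, and private and shared randomness.

A protocol has *memory span* $m\le T$ if private memory, including private random bits, is erased after rounds $m,2m,\dots$. The periods between erasures are *lives*. The case $m=T$ is unlimited memory. We call the case $m=1$ *memoryless*. The main algorithm of Szörényi et al. is memoryless, since it builds each model from two incoming models and one new reward.

### 1.3. P2P stochastic bandits and our results

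After round $T$ every peer recommends an arm, which it writes in its last message. This may be the arm it has just pulled, so our lower bounds also cover the per-round error probability. The *error* is the expected fraction of wrong recommendations. A protocol with error at most $1/10$ on all instances of gap $\Delta$ has *speedup* $K/(\Delta^2T)$. By (1), the speedup is $O(N)$.

Suppose that $N$ is at least a fixed power of $MT$, that $\log N=K^{o(1)}$, and that a message can hold two arm indices. Suppose also that $T$ exceeds a polylogarithmic threshold. We prove that, up to factors $K^{o(1)}$:

- the best speedup of a memoryless protocol is $N\min\{1,T^3/K\}$;
- with unlimited memory, the speedup is at most $NT^4/K$.

At polylogarithmic horizons the best speedup is thus about $N/K$, with or without memory. Saving a factor $K$ in message length costs a factor $K$ in speedup. On the same network, messages of $O(\sqrt K\log K)$ bits restore the linear speedup, up to logarithmic factors, in polylogarithmic time.

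The lower bound has three limits. The condition on $N$ excludes messages long enough to hold a peer's address. It is proved for independent peer sampling, and not for the PerfectOverlay and Newscast protocols used by Szörényi et al. It concerns the error probability, and not the cumulative regret.

### 1.4. Related research

Hillel et al. (2013) and Tao et al. (2019) study collaborative best-arm identification with few rounds of global communication. Their players can pool the data on each arm directly, which is exactly what is hard in our setting.

Sankararaman et al. (2019) and Chawla et al. (2020) bound the regret of gossip algorithms that exchange arm indices. Barnea et al. (2025) obtain linear speedup of the regret with logarithmic messages on a fixed graph, up to additive terms polynomial in $K$. Lazarsfeld & Alistarh (2023) analyze imitation rules on the complete graph, and our algorithm uses one of these rules.

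Shamir (2014) and Braverman et al. (2016) bound the total communication needed to find a biased coordinate. Total communication is no obstacle here, since the peers post enough bits to describe every pull. The obstacle is that two short messages seldom concern the same arm. The same effect underlies lower bounds for particular classes of consensus dynamics (Becchetti et al., 2014; d'Amore et al., 2026). Our bound applies to arbitrary encodings, including sketches that mix many arms.

The squaring and refilling steps of our algorithm come from the plurality protocols of Ghaffari & Parter (2016) and Berenbrink et al. (2016). The lower bound uses the many-to-one identity for branching processes. It also compares two opposite perturbations through the Cauchy–Schwarz inequality, a device familiar from Pfister (1981).

## 2. P2P-Tournament: a peer-to-peer algorithm with short messages

A message consists of a *reservoir* arm and $b$ *lanes*, where $b\le K$ is a power of 2. A lane holds an arm or is blank, so $B=(b+1)\lceil\log_2(K+1)\rceil$. In round 1 the reservoir arm is uniformly random and the lanes are blank.

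Put $\lambda=\ln(NKT)$ and $D_0=\lceil C_0\lambda\rceil$, where $C_0$ is a large constant. A *match* consists of an entry round, $D_0$ refill rounds, and $D_0$ cycles. Each cycle is one squaring round followed by $D_0$ refill rounds. A match thus lasts $D=(D_0+1)^2$ rounds.

Let $J=\lfloor T/(4D)\rfloor$, and split the arms into $bJ$ groups of size at most $k=\lceil K/(bJ)\rceil$. Each lane plays $J$ consecutive *qualifying* matches, one for each of its groups. Then $\log_2b$ stages of *knockout* matches merge the lanes in pairs. The schedule is placed so that it ends in round $T$. A peer recommends the content of the last remaining lane, or any arm if that lane is blank.

**Algorithm 1.** P2P-Tournament at a peer that has read $x$ and $x'$.

1. Pull the reservoir arm of $x$. With probability equal to the reward, adopt it as the new reservoir arm. Otherwise adopt the reservoir arm of $x'$.
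2. For each match in progress, set its lane according to the type of round.
   - *Qualifying entry:* take the reservoir arm of $x$ if it lies in the current group or equals this lane of $x'$. Otherwise take a blank.
   - *Knockout entry:* take the reservoir arm of $x$ if it equals either of the two merging lanes of $x'$. Otherwise take a blank.
   - *Refill:* copy the lane of $x$, or the lane of $x'$ if the former is blank.
   - *Squaring:* copy the lane if $x$ and $x'$ agree on it. Otherwise take a blank.
3. Post the result.

The reservoir gives the best arm a relative lead of order $\Delta T$ in popularity. For $b=1$ a match involves about $K/T$ arms, so about $N(T/K)^2$ peers see the best arm twice in a squaring round. The lead survives the sampling noise when $N(T/K)^2(\Delta T)^2\gg1$. Our main theorem shows that no memoryless protocol can substantially weaken this condition.

## 3. Analysis

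Throughout, $C$ is a sufficiently large absolute constant and $H=10\log_2(2MT)$.

**Theorem 1.** *Consider any protocol in the model of Section 1.2 with memory span $m$. Let $L\ge1$ be an integer, and put $\Xi=K^{1/L}H^{3L}$. If*

$$N\ge(MT)^C\qquad\text{and}\qquad N\Delta^2\le\frac{K^2}{C\,\Xi\,m\,T^4},\tag{2}$$

*then the error is at least $1/2$ on one of the instances $\mathcal I_i(\Delta)$.*

**Theorem 2.** *Suppose that $C\lambda^3\le T\le1/\Delta$ and*

$$N\Delta^2\ge C\lambda^9\left(\frac KT+\frac{K^2}{b^2T^4}\right).\tag{3}$$

*Then P2P-Tournament, which is memoryless, has error at most $1/10$ on every instance of gap $\Delta$.*

**Corollary 3.** *Let $K\to\infty$ with $B\ge2\lceil\log_2(K+1)\rceil$, $T\ge C\lambda^3$ and $(MT)^C\le N\le\exp(K^{o(1)})$. The best speedup of a memoryless protocol is $N\min\{1,T^3/K\}K^{\pm o(1)}$. No protocol has speedup above $NT^4/K^{1-o(1)}$.*

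*Proof.* Both $H$ and $\lambda$ are $K^{o(1)}$, so letting $L$ grow slowly gives $\Xi=K^{o(1)}$. Apply (1), Theorem 1 with $m=1$ and $m=T$, and Theorem 2 with $b=1$. At equality in (3), the condition $T\le1/\Delta$ follows from $N\ge(KT)^C$. □

The theorems also apply to longer messages. For $N\ge(MT)^C$, the choice $L=2$ bounds every speedup by $O(NT^4H^6/\sqrt K)$. Linear speedup therefore requires $T$ or $B$ to be polynomial in $K$. Conversely, Theorem 2 with $b\approx\sqrt K$ gives speedup $\Omega(N/\lambda^9)$.

We prove Theorem 1 in two steps. Section 3.1 studies how an infinite network responds to a small change in one arm. For most arms, a very small correction to the message distributions keeps this response bounded. Section 3.2 shows that the sampling noise of a finite network hides the correction.

### 3.1. The infinite network

Put $\kappa=K/(10^4TH^L)$, and assume in Sections 3.1 and 3.2 that $\kappa\ge1$.

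Consider one peer with a uniformly random index. Its rewards are fair coins, and the round-$s$ messages it reads are independent samples from a distribution $q_s$. In this section we assume *self-consistency*: its own message $y_s$ also has law $q_s$ for every $s$. Messages of probability zero are ignored.

**Posts and items.** Generate a *post* of round $s$ recursively. Run a peer with a fresh random index from the beginning of its current life until round $s$. Obtain each message that it reads from an independently generated post of the appropriate round. This produces a finite tree of posts. Each post has at most $m$ pulls and $2m$ reads, and messages of a given round are read by posts of at most $m$ rounds.

Every pull in the tree is an *item*. Its *label* is the arm, and its *sign* is $+1$ for reward 1 and $-1$ for reward 0. Items are a bookkeeping device and do not affect the protocol.

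We will choose a set $\mathcal R$ of triples $(s,i,y)$, which determines the *bag* of each post. The items *offered* to a post are its own pulls and the bags of the posts it reads. At a round-$s$ post with message $y$, an offered item with label $i$ enters the bag if and only if $(s,i,y)\in\mathcal R$. Define

$$w_s(i,y)=\mathbb E[\text{number of offered items with label }i\mid y_s=y].$$

The *mass* of a triple is $q_s(y)w_s(i,y)$.

The *value* $V$ counts the bags that an item is expected to reach. It is zero outside $\mathcal R$. On $\mathcal R$,

$$V(s,i,y)=1+\sum_{s'>s}\ \sum_{x}\mathbb E\big[V(s',i,y_{s'})\mid x=y\big],$$

where $x$ ranges over the round-$s$ reads of a round-$s'$ post.

A subtree affects the messages above it only through its own message. Unrolling the recursion therefore gives the following identity. For any nonnegative function $\psi(u,a)$ of the subtree of a round-$s$ post $u$ and an item $a$ in its bag,

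$$\sum_{s'\ge s}\mathbb E\sum_{u}\sum_{a\in\mathrm{bag}(u)}\psi(u,a)\,\mathbf 1\{a\in\mathrm{bag}(\text{root})\}
=\mathbb E\sum_{a\in\mathrm{bag}(u)}\psi(u,a)\,V(s,\mathrm{label}(a),y_u).\tag{4}$$

On the left, $u$ ranges over the round-$s$ posts of a tree rooted in round $s'$. On the right, $u$ is a single round-$s$ post with message $y_u$.

In particular, deleting a triple reduces the total mass of $\mathcal R$ by that triple's mass times its value. A deletion never increases any $w$ or $V$.

**Construction of $\mathcal R$.** For $0\le\ell\le L$ put

$$R_\ell=TH^\ell,\qquad k_\ell=\kappa^{\ell/L},\qquad f_\ell=k_\ell/\kappa,\qquad \Lambda_\ell=\frac1{10^4\,m f_\ell},$$

and let $R=R_L$. Note that $1/K\le f_\ell\le1$, that $\Lambda_\ell\le K$, and that $\Lambda_\ell$ is nonincreasing in $\ell$. Call $y$ *common* in round $s$ if $q_s(y)\ge2^{5-H}$.

Initially $\mathcal R$ is empty. Let $\Gamma$ be the set of arms that the peer pulls at most $100T/K$ times in expectation over all $T$ rounds, so $|\Gamma|\ge0.99K$. For $t=1,\dots,T$, stage $t$ has three steps.

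1. *Insert.* For each message $y$ that is common in round $t$, rank the arms of $\Gamma$ by decreasing $w_t(i,y)$. Insert the triples $(t,i,y)$ of rank at most $\kappa$. The *level* of such a triple is the least $\ell\ge1$ for which its rank is at most $k_\ell$. Ranks and levels are never revised.
2. *Retire.* If the total mass ever inserted for an arm exceeds $100TR/K$, delete that arm from $\Gamma$ and its triples from $\mathcal R$.
3. *Prune.* While a triple of some level $\ell$ has value above $\Lambda_\ell$, delete one such triple and recompute the values.

Pruning stops following an item when the protocol is about to copy it too often. The next lemma shows that, after pruning, a bag seldom holds many items from a given set of arms.

**Lemma 4.** *Consider the end of any stage $t$. Let $1\le\ell\le L$, let $I\subseteq\Gamma$ with $|I|\le k_\ell$, and put $\beta=1/R_{\ell-1}$. Let $n_s$ be the number of items with labels in $I$ in the bag of a round-$s$ post. Then*

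$$\sum_{s\le t}\mathbb E\big[(1+\beta)^{n_s}-1\big]\le f_\ell .$$

*Proof.* Keep $\mathcal R$ fixed. We use induction on $\ell$ and, for each $\ell$, on the upper limit $t'\le t$ of the sum. Give a set $A$ of items the weight $\beta^{|A|}$. Note that $(1+\beta)^T\le(1+\beta)^{R_{\ell-1}}$, and that the latter lies in $[2,e]$.

Let $\mathcal B$ be the set of items with labels in $I$ in the bag of the root. We must bound the total weight of its nonempty subsets. For a post $u$ put $\mathcal B_u=\mathcal B\cap\mathrm{bag}(u)$, and call $u$ *large* if $|\mathcal B_u|>2R_{\ell-1}$. A set $A$ *branches* at $u$ if a read of $u$ delivers an item of $A$ after $u$ has already acquired another one, by a pull or an earlier read.

Given a nonempty $A\subseteq\mathcal B$, descend from the root. If the current post is large and $A$ does not branch there, at most one of its reads delivers items of $A$. Move to that read's post, or stop if there is none. The items left behind are pulls made after the reads that we follow. These possible pulls occur in distinct rounds, so the path determines a set of at most $T$ of them.

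*First case: the descent ends at a post that is not large, or no read delivers the remaining items.* Pick a remaining item $a$. Then $A$ lies in a set determined by $a$ and $\mathcal B$. This set consists of the pulls of the post that made $a$, the pulls after the reads on the path above it, and $\mathcal B_u$ for the highest non-large post $u$ on that path, if there is one. It has at most $T+2R_{\ell-1}\le3R_{\ell-1}$ elements.

These sets $A$ therefore weigh at most $e^3\beta|\mathcal B|$ in total. By the retirement rule, their expected weight summed over all rounds is at most

$$e^3\beta k_\ell\cdot100TR/K\le e^3f_\ell/100\le f_\ell/4.\tag{5}$$

*Second case: the descent ends at a large post $u$ where $A$ branches.* Allowing for the pulls left behind, these sets weigh at most

$$e\sum_{u\text{ large}}\ \sum_{A\subseteq\mathcal B_u\text{ branching at }u}\beta^{|A|}.\tag{6}$$

Call an item in the bag of $u$ *fine* if its triple at $u$ has level below $\ell$, and *coarse* otherwise. Call $u$ *crowded* if its bag has more than $R_{\ell-1}$ fine items.

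If $u$ is large and not crowded, then $\mathcal B_u$ has more than $R_{\ell-1}$ coarse items. Their nonempty subsets have total weight at least 1, and adding items preserves branching. Hence, at such a post, the branching sets without a coarse item weigh no more than those with one.

Designate one item in each set, a coarse one if possible. A set lies in $\mathcal B_u$ only if its designated item reaches the root's bag. Coarse items have value at most $\Lambda_\ell$, and all items have value at most $K$. By (4), the expectation of (6), summed over roots of rounds up to $t'$, is at most

$$2e\Lambda_\ell\sum_{s\le t'}\mathbb E\,G_s+eK\sum_{s\le t'}\mathbb E\big[(1+\beta)^{n'_s}\mathbf 1\{n'_s>R_{\ell-1}\}\big].\tag{7}$$

Here $G_s$ is the weight of the branching sets of items with labels in $I$ offered to a round-$s$ post, and $n'_s$ is the number of fine items in its bag.

To bound $G_s$, split a branching set at the last read that contributes to it. This gives

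$$G_s\le e\sum_{\text{reads}}Z_{\rm before}Z_{\rm read}.$$

The two factors are the weights of the nonempty sets of $I$-labelled items acquired before the read and delivered by it. The factor $e$ accounts for later pulls. The two factors are independent.

Distinct reads are independent, and a post reads at most two messages of each earlier round. The inner induction hypothesis and the initial choice of $\Gamma$ therefore give

$$\mathbb EZ_{\rm before}\le e(e^{2f_\ell}-1)+e\beta k_\ell\cdot100T/K\le18f_\ell .$$

The same hypothesis gives $\sum_{s\le t'}\sum_{\text{reads}}\mathbb EZ_{\rm read}\le2mf_\ell$. So the first term of (7) is at most $72e^2\Lambda_\ell mf_\ell^2\le f_\ell/4$.

The second term of (7) vanishes for $\ell=1$. For $\ell\ge2$, the fine labels of each message form a set of at most $k_{\ell-1}$ arms. Applying the outer induction hypothesis to these $M$ sets gives $\mathbb E(1+H\beta)^{n'_s}\le2M$. For $n>R_{\ell-1}$ we have

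$$(1+\beta)^n\le e\,2^{-H}(1+H\beta)^n.$$

The second term is thus at most $2e^2KTM2^{-H}\le1/(4K)\le f_\ell/4$. Adding (5) completes the induction. □

**Lemma 5.** *At the insertion step of stage $t$, let $y$ be common, and let $I\subseteq\Gamma$ with $|I|\le\kappa$. Then $\sum_{i\in I}w_t(i,y)\le R$.*

*Proof.* Let $n$ count the offered items with labels in $I$, and put $\beta=1/R_{L-1}$. Lemma 4 for stage $t-1$ and the independence of the reads give $\mathbb E(1+\beta)^n\le e\cdot e^2<2^5$. Since $y$ is common, $\mathbb E[(1+\beta)^n\mid y_t=y]\le2^H$. By Jensen's inequality,

$$\mathbb E[n\mid y_t=y]\le H/\log_2(1+\beta)\le H/\beta=R.\qquad\square$$

Let $a_s$ and $\xi_s$ be the arm and the sign of the peer's pull in round $s$.

**Lemma 6.** *For at least $0.97K$ arms $i$ there are functions $S_s,U_s:\Sigma\to[-6TK,6TK]$, of mean zero under $q_s$, with the following properties. Put*

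$$g=\sum_{s\le T}\xi_s\mathbf 1\{a_s=i\}+\sum_{s<T}\ \sum_{x\text{ read from round }s}S_s(x).$$

*Then $\mathbb E[g\mid y_s]=S_s(y_s)+U_s(y_s)$ for every $s$, and*

$$\sum_s\mathbb E\,U_s(y_s)^2=O(\Xi\, mT^4/K^2).\tag{8}$$

*Proof.* Lemma 5 has three consequences.

- The total inserted mass is at most $TR$. So at most $K/100$ arms retire, and finally $|\Gamma|\ge0.98K$.
- Given its message, a bag has expected size at most $R$. Given the messages read, their bags are independent of the reading peer's behavior. So $\sum_iw_s(i,y)\le3mR$ for every $y$.
- A triple of level $\ell$ has $w\le R/k_{\ell-1}$, and a triple of rank above $\kappa$ has $w\le2R/\kappa$.

Use the final set $\mathcal R$. Let $S_s(y)$ be the conditional expectation, given $y_s=y$, of the sum of signs of the label-$i$ items in the bag. Define $U_s(y)$ in the same way from the offered label-$i$ items that miss the bag. Subtract from both functions their means.

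The offered items are the peer's own pulls and the bags it has read. So the part of $g$ from the current life up to round $s$ has conditional expectation $S_s+U_s$. Earlier lives are centered and independent of this life, given the peer's index. Later terms of $g$ are martingale differences. This proves the identity.

For (8), note that $\sum_{i\in\Gamma}\sum_s\mathbb EU_s^2$ is at most the sum of $q_s(y)w_s(i,y)^2$ over the triples outside $\mathcal R$ with $i\in\Gamma$. These triples are of three kinds.

- *The message is not common.* These contribute at most $TM2^{5-H}(3mR)^2\le R^2/K$.
- *The rank exceeds $\kappa$.* These contribute at most $T(2R/\kappa)(3mR)$.
- *The triple was pruned.* Let $\mathfrak m_\ell$ be the mass pruned at level $\ell$, measured at the time of pruning. Each pruning removes at least $\Lambda_\ell$ times the triple's mass from $\mathcal R$, so $\sum_\ell\Lambda_\ell\mathfrak m_\ell\le TR$. The contribution is at most
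$$\sum_\ell\mathfrak m_\ell R/k_{\ell-1}\le10^4\,mTR^2\kappa^{1/L-1}.$$

The total is $O(\Xi mT^4/K)$. By Markov's inequality, (8) holds for all but $K/100$ arms of $\Gamma$. □

### 3.2. The finite network

Assume (2), and fix the shared randomness. We write $\tilde O(\cdot)$ for bounds that hide an absolute power of $MT\ln N$. Then $\delta:=2\Delta=\tilde O(N^{-1/2})$. Taking $C$ large makes each $\tilde O(N^{-1/16})$ term below as small as we wish.

An *execution* $\omega=(\omega_1,\dots,\omega_N)$ lists each peer's private random string, messages read, and rewards. We use discrete notation for its probability. Let $\rho(\omega)=(\rho_1,\dots,\rho_T)$ be the empirical distributions of the posted messages.

Fix an arm $i$. For $\tau\in\{-1,0,1\}$, let $P_\tau$ be the law of the execution when arm $i$ is Bernoulli$(1/2+\tau\Delta)$ and the others are fair. Let $\nu_{q,\tau}$ be the product law obtained when the peers instead read independent samples from prescribed distributions $q=(q_s)$. Multiplying the probabilities of all reads and rewards gives the exact identity

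$$P_\tau(\omega)=\nu_{\rho(\omega),\tau}(\omega).\tag{9}$$

**Records.** Put $\varepsilon=N^{-3/8}$. The *record* $z(\omega)$ lists, for all $(s,x)$, the cell of a grid of width $\varepsilon$ that contains $\ln\rho_s(x)$. The value $-\infty$ has its own cell.

Call $\omega$ *stable* if every finite $\ln\rho_s(x)$ is at least $N^{-7/16}$ from the cell boundaries. Under a random shift of the grid this fails with probability at most $2MTN^{-1/16}$. So we can fix a grid for which $P_0(\text{stable})\ge0.99$.

For each record $z$, choose one execution with that record, and let $q$ be its message distributions. Then $\rho(\omega)$ is within a factor $e^{\pm\varepsilon}$ of $q$ whenever $z(\omega)=z$.

Let $p_s$ be the law of a random peer's round-$s$ message under $\nu_{q,0}$. Using fresh randomness, alter that message with probability $\|p_s-q_s\|_{\rm TV}$ so that its law becomes $q_s$. The altered system is self-consistent, and Lemma 6 applies to it. Let $\Gamma_z$ be the resulting set of at least $0.97K$ arms. If $i\in\Gamma_z$, take $S$, $U$ and $g$ from that lemma.

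**A coupling.** For a record $z$ with $i\in\Gamma_z$, let $\nu^\tau=\nu_{q(1+\tau\delta S),\tau}$. Its marginal $\nu_j^\tau$ for peer $j$ satisfies

$$\frac{d\nu_j^\tau}{d\nu_j^0}=\prod_s\big(1+\tau\delta\xi_s\mathbf 1\{a_s=i\}\big)\prod_{\text{reads}}\big(1+\tau\delta S_s(x)\big)=1+\tau\delta g+\tilde O(1/N).\tag{10}$$

This density lies in $[1-\alpha,1+\alpha]$ for some $\alpha=\tilde O(N^{-1/2})$. Thus $\nu_j^\tau=(1-\alpha)\nu_j^0+\alpha\sigma_j^\tau$ for a probability measure $\sigma_j^\tau\le2\nu_j^0$.

Draw $\omega^0$ from $P_0$, and let $z$ be its record. If $i\in\Gamma_z$, form $\omega^\tau$ for $\tau=\pm1$ by replacing each $\omega_j^0$, independently with probability $\alpha$, by a fresh sample from $\sigma_j^\tau$. For fixed $z$, this replacement kernel carries $\nu^0$ to $\nu^\tau$.

For a pair $(s,x)$, let $n^\tau$ count the round-$s$ posts of $x$ in $\omega^\tau$. For $s<T$, let $c^\tau$ count the reads of $x$ from round $s$. We write $n=n^0$ and omit $(s,x)$ from the notation.

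**Lemma 7.** *Outside an event of probability $0.01$, if $i\in\Gamma_z$ then the following hold for all $(s,x)$ and $\tau=\pm1$:*

- *(a) $c^0=2n+\tilde O(\sqrt n)$;*
- *(b) $n^\tau-n=\tau\delta n(S+U)+\tilde O(N^{1/4})$ and $c^\tau-c^0=2\tau\delta nS+\tilde O(N^{1/4})$;*
- *(c) $|n^\tau-n|\le\tilde O(N^{-1/2})\,n$.*

*Proof.* We use Freedman's (1975) inequality. A martingale with increments bounded by $a$ and predictable variance at most $v$ deviates by $O(\sqrt{vr}+ar)$, except with probability $2e^{-r}$.

The sequence $\rho(\omega^0)$ has at most $(N+1)^{MT}$ possible values. By (9), it suffices to bound deviations under each product law $\nu_{\rho,0}$, followed by the kernel for the record of $\rho$, and to sum the failure probabilities. Under such a law all our counts are sums over independent peers. We may therefore assume that each count, and each difference in (b), is within $\tilde O(\sqrt{\text{variance}}+1)$ of its mean under that law.

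The count $c^0$ has mean $2N\rho_s(x)=2n$, and it vanishes if $n=0$. This gives (a).

For each peer, the density of $\nu_{\rho,0}$ with respect to $\nu^0$ is $1+\tilde O(\varepsilon)$. So $n$ has mean $Np(1+\tilde O(\varepsilon))$, and hence

$$Np=\tilde O(n+1),\qquad |p-q|=\tilde O(\varepsilon).\tag{11}$$

The differences in (b) have variance $O(N\alpha)=\tilde O(N^{1/2})$. Computing their means under $\nu^0$ instead of $\nu_{\rho,0}$ changes them by $\tilde O(N\alpha\varepsilon)=\tilde O(N^{1/8})$. Under $\nu^0$, the mean of $c^\tau-c^0$ is $2\tau\delta NqS$. By (10), the mean of $n^\tau-n$ is

$$\tau\delta N\,\mathbb E[g\mathbf 1\{y_s=x\}]+\tilde O(1).$$

By Lemma 6 and (11), the last expectation is $q(S+U)+\tilde O(\varepsilon)$. Since $Nq=n(1+O(\varepsilon))$, part (b) follows.

Given $\omega^0$, the expectation of $|n^\tau-n|$ is at most $\alpha n+2\alpha Np$. By (11), Markov's inequality and a union bound, $|n^\tau-n|\le\tilde O(\alpha)(n+1)$ for all pairs. If $n=0$, this integer is less than 1 and so vanishes. This proves (c). □

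Define $W^\tau=\ln\big(P_\tau(\omega^\tau)/\nu^\tau(\omega^\tau)\big)$.

**Lemma 8.** *If $i\in\Gamma_z$ and (a)–(c) hold, then $W^++W^--2W^0\ge-0.1$.*

*Proof.* All sums run over pairs with $s<T$ and $n>0$, since no other message is read. By (9),

$$W^\tau=\sum c^\tau\ln\frac{n^\tau}{Nq(1+\tau\delta S)}.$$

Put $u^\tau=n^\tau/n-1$, $v^\tau=\tau\delta S$ and $d^\tau=\ln(1+u^\tau)-\ln(1+v^\tau)$. All three are $\tilde O(N^{-1/2})$. By (b) and (c),

$$u^\tau-v^\tau-\tau\delta U=\tilde O\big(\min\{N^{1/4}/n,\ N^{-1/2}\}\big)=\tilde O(N^{-1/8}n^{-1/2}).\tag{12}$$

Using (b) for $c^\tau$, we obtain

$$W^\tau-W^0=\sum(c^\tau-c^0)\ln\frac n{Nq}+\sum(c^0-2n)d^\tau+\sum2n(1+v^\tau)d^\tau+\tilde O(N^{-1/4}).$$

Add these identities for $\tau=\pm1$. By (b), the first sums total $\tilde O(N^{1/4}\varepsilon)=\tilde O(N^{-1/8})$. Since $d^++d^-=u^++u^-+\tilde O(1/N)$, (a) and (12) show that the second sums also total $\tilde O(N^{-1/8})$.

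For the third sums, Taylor's formula gives

$$2n(1+v^\tau)d^\tau=2n(u^\tau-v^\tau)-n(u^\tau-v^\tau)^2+\tilde O(N^{-1/2}).$$

The linear terms cancel, because $\sum_xnu^\tau=0$ in every round and $v^++v^-=0$. By (12),

$$W^++W^--2W^0\ge-6N\delta^2\sum_s\mathbb E_{q_s}U_s^2-\tilde O(N^{-1/8}).$$

Now apply (8) and (2). □

*Proof of Theorem 1.* If $\kappa<1$, then (2) gives $NT\Delta^2/K\le10^4/C$, and (1) proves the claim. So let $\kappa\ge1$, which implies $K\ge10^4$.

Let $\mathcal Z_i$ be the set of records for which $q_T$ recommends $i$ with probability at most $0.01$. Each record lies in $\mathcal Z_i$ for all but at most $100$ arms. Let $E_i$ be the event that $\omega^0$ is stable, $z\in\mathcal Z_i$, $i\in\Gamma_z$, and (a)–(c) hold. The law $P_0$ does not depend on $i$, so the average of $\Pr(E_i)$ over $i$ is at least $0.94$.

On $E_i$, stability and (c) imply that all three executions have the same record. For $\tau=\pm1$ it follows that

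$$\mathbb E\big[\mathbf 1_{E_i}e^{W^\tau-W^0}\big]\le P_\tau(z\in\mathcal Z_i).\tag{13}$$

To see this, fix $z\in\mathcal Z_i$. The factor $e^{-W^0}$ changes $P_0$ into $\nu^0$. The kernel carries $\nu^0$ to $\nu^\tau$, and the factor $e^{W^\tau}$ changes $\nu^\tau$ into $P_\tau$. Only executions $\omega^\tau$ with record $z$ are counted, so summing over $z$ gives (13).

By (13), the Cauchy–Schwarz inequality and Lemma 8,

$$P_1(z\in\mathcal Z_i)\ge P_1(z\in\mathcal Z_i)\,P_{-1}(z\in\mathcal Z_i)\ge e^{-0.1}\Pr(E_i)^2.$$

When $z\in\mathcal Z_i$, at least $98\%$ of the peers fail to recommend $i$. Thus the error on $\mathcal I_i(\Delta)$, averaged over $i$, is at least $0.98\,e^{-0.1}(0.94)^2>1/2$. This remains true after averaging over the shared randomness. □

### 3.3. The tournament

Assume the hypotheses of Theorem 2. Let $\mu_j$ be the mean of arm $j$, let arm 1 be the best, and put $\gamma=\Delta T/20$. Since $T\ge C\lambda^3$, all matches start after round $\lceil T/2\rceil$.

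For the field of the message under discussion, $p_j$ is the fraction of peers holding arm $j$. Given the past, the $N$ new values of that field are independent with a common law $\pi$.

**Lemma 9.** *With probability at least $0.99$, in every round $s\ge T/2$ the reservoir satisfies $p_1\ge1/(2K)$ and $p_j\le(1-\gamma)p_1$ for all $j\ne1$.*

*Proof.* In round 1 the law $\pi$ is uniform. Later, $\pi_j=p_j(1+\mu_j-\sum_lp_l\mu_l)$. Hence $\pi_1\ge p_1$ and $\pi_j/\pi_1\le(1-\Delta/2)p_j/p_1$.

Stop the process if $p_1<1/(2K)$ or some ratio $p_j/p_1$ exceeds 2. Let $p'$ denote the new fractions, and put $\chi_j=(p'_j-\pi_j)/\pi_1$. Before stopping, $\chi_j$ is a sum of $N$ independent centered terms, each bounded by $2K/N$, with total variance at most $4K/N$. With high probability all the $\chi_j$ are $O(\sqrt{K\lambda/N})$, and then

$$\frac{p'_j}{p'_1}=\frac{\pi_j}{\pi_1}+\chi_j-\frac{\pi_j}{\pi_1}\chi_1+O\Big(\frac{K\lambda}N\Big),\qquad
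\ln p'_1=\ln\pi_1+\chi_1+O\Big(\frac{K\lambda}N\Big).$$

By Freedman's inequality, the terms linear in $\chi$ sum to $O(\sqrt{KT\lambda/N})$ over every interval of rounds. By (3) and $\Delta T\le1$, the total perturbation over any interval is at most $\Delta T/100$. So the process is never stopped.

A ratio that stays above $1/2$ has drift at most $-\Delta/4$ per round. From round $T/2$ on, it is therefore at most $1-\Delta T/16+\Delta T/100\le1-\gamma$. A ratio that falls to $1/2$ remains at most $0.51$. □

**Lemma 10.** *Suppose that the reservoir satisfies the bounds of Lemma 9 when a match begins. Suppose also that arm 1 is in the current group, or fills a fraction at least $1-\gamma/4$ of a participating lane. Then, except with probability $1/(100T)$, arm 1 fills a fraction at least $1-\gamma/4$ of the resulting lane.*

*Proof.* For the lane, put

$$X=\max_{j\ne1}p_j/p_1,\qquad Y=\sum_{j\ne1}p_j/p_1,\qquad\varphi=\sum_jp_j.$$

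The entry law multiplies each reservoir fraction by an admission probability. These probabilities sum to at most $k+1$, and that of arm 1 is at least $1-\gamma/4$. So the entry law has $\pi_1\ge1/(3K)$, $X\le1-\gamma/2$ and $Y\le2k$. A refill has $\pi_j=p_j(2-\varphi)$, and a squaring has $\pi_j=p_j^2$.

Put $\pi_*=1/(100\max\{K,k^2\})$ and $\eta=C_1\sqrt{\lambda/(N\pi_*)}$, with $C_1$ a suitable constant. Consider a round whose law has $\pi_1\ge\pi_*$ and $X\le1$. By Freedman's inequality, except with probability $1/(100T^2)$, sampling changes $X$ by at most $\eta$. It also changes $1+Y$, $\varphi$ and $p_1$ by factors within $1\pm\eta$. Since $k\le1+8DK/(bT)$, condition (3) gives $\eta D\le\gamma/100$.

The following bounds now hold by induction over the rounds.

As long as $X\le1$, we have $1+Y\le4k$. A refill multiplies $\varphi$ by at least $1.4$ while $\varphi\le1/2$. After that, it maps $1-\varphi$ to at most $(1-\varphi)/2+\eta$. Thus $D_0$ refills give $\varphi\ge1-3\eta$ and $p_1\ge1/(5k)$. Every squaring therefore has $\pi_1\ge1/(25k^2)$, and $\pi_1\ge\pi_*$ throughout.

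A cycle maps $X$ to at most $X^2+\gamma/100$, and $Y$ to at most $XY+\gamma(1+Y)/50$. Before the first cycle, $X\le1-\gamma/4$. So $1-X$ grows by a factor of at least $1.4$ per cycle until $X\le1/2$, and $X$ then stays at most $1/2$. This takes $O(\lambda)$ cycles, since $\gamma\ge N^{-1/2}$. After $O(\lambda)$ further cycles, $Y\le\gamma/20$. At the end,

$$p_1=\varphi/(1+Y)\ge1-3\eta-\gamma/20\ge1-\gamma/4.\qquad\square$$

*Proof of Theorem 2.* Apply Lemma 10 to the qualifying match of arm 1 and to every later match of its lane. There are at most $T$ such matches. Together with Lemma 9, this bounds the error by $0.01+0.01+\gamma/4<1/10$. □

## 4. Conclusions and further work

For large networks with anonymous independent sampling and short messages, we determined the speedup of memoryless best-arm identification up to factors $K^{o(1)}$. We also showed that unlimited memory cannot remove the polynomial delay before linear speedup.

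Three questions remain. With memory, the exponent of the delay lies between $1/4$ and $1/3$, and we do not know its value. The shortest messages that allow a polylogarithmic delay are not determined, although $O(\sqrt K\log K)$ bits suffice. Finally, Section 3.2 needs an alphabet much smaller than the network and uses the noise of independent sampling. Messages of $\Theta(\log N)$ bits with an arbitrary constant, and overlays that deliver each message exactly twice, require a different argument.
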